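# An exponential gap between exact and low-rank support vector machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method and random features replace a kernel machine by empirical risk minimization on a subspace chosen without the labels. For convex Lipschitz losses, this is known to preserve the standard bounds on the surrogate risk. We ask whether it also preserves the classification accuracy of the exact machine, and show that it need not. On some problems the Gaussian support vector machine has error at most 1%, while a support vector machine with offset on any label-free subspace of dimension $n^{0.99}$ has error at least 49%, whatever the kernel, the sampling scheme and the penalty. On others, the conditional probability is a quadratic polynomial in $d$ variables, the exact machine needs polynomially many samples, and a low-rank machine needs dimension $2^{\Omega(d)}$. The cause is the diagonal of the Gram matrix, which smooths the loss and which low-rank approximation discards. The failure occurs for every convex loss that is affine near the origin, and restoring the diagonal removes it.

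## 1 Introduction

Large kernel machines are usually trained on a subspace of dimension $m$ much smaller than the sample size $n$. The subspace is spanned by a subset of the inputs (Williams and Seeger, 2001) or by random features (Rahimi and Recht, 2007). For the square loss, minimax rates survive this reduction (Rudi et al., 2015). Della Vecchia, De Vito, Mourtada and Rosasco (2024) extended the Nyström analysis to convex Lipschitz losses, including the hinge loss of support vector machines (SVMs). Sun et al. (2018) obtained related bounds for random features.

These guarantees are proved for the surrogate risk and transferred to classification by calibration inequalities (Bartlett et al., 2006). They show that the exact and the approximate machine obey the same upper bound. They leave open whether the two machines classify equally well on a given problem. Likewise, Della Vecchia et al. compare losses through upper bounds, which suggest that the hinge loss needs fewer Nyström points than a smooth loss on hard, noisy problems.

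Here we compare the machines themselves. We find noisy problems on which the exact SVM is almost perfect and every label-free low-rank SVM almost always predicts the same class. On problems of the same form, the Nyström method with the logistic loss succeeds with $\sqrt n$ points.

The reason is that the two machines minimize different losses. In high dimension, a Gram matrix is close to that of a polynomial kernel plus a multiple of the identity (El Karoui, 2010; Ghorbani et al., 2021). The identity part gives each training point a private slack variable, and so replaces the loss by its Moreau envelope. This effect is known in overparametrized linear models (Hsu et al., 2021; Shamir, 2022; Zhou et al., 2022). Our main task is to prove that no label-free subspace of dimension $n^{1-\gamma}$ can make up for its absence, unless that dimension is enormous.

Section 2 fixes the setting. Section 3 identifies the loss that each Gaussian kernel machine effectively minimizes. Section 4 gives the lower bound for subspaces, and Section 5 draws the consequences for classification. Proofs are in the appendices.

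**Main contributions.** Theorem 4 is a lower bound for all label-free subspaces, with no assumption on the features and no norm constraint. It yields Theorem 5, which separates error $\delta$ from error $1/2-\delta$ for every loss that is affine near the origin, and Theorem 6, which gives an exponential separation for the hinge loss. Theorem 2 provides the positive halves of both separations. It also shows that a diagonal correction lets the Nyström method succeed on these problems.

## 2 Setting and notations

The input $X$ is uniform on $\{-1,1\}^d$, the label $Y$ lies in $\{-1,1\}$, and $(X_i,Y_i)_{i\le n}$ are independent copies of $(X,Y)$. For a loss $\phi$ and a function $f$, put
$$
L_\phi(f)=\mathbb E\,\phi(Yf(X)),\qquad \widehat L_\phi(f)=\frac1n\sum_{i=1}^n\phi(Y_if(X_i)).
$$
The classification error is $L_{0-1}(f)=\mathbb P(\operatorname{sign}f(X)\ne Y)$, with $\operatorname{sign}0=-1$.

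**Assumption 1.** The loss $\phi:\mathbb R\to[0,\infty)$ is convex, 1-Lipschitz and differentiable at $0$, with $\phi'(0)<0$.

**Definition 1.** A loss is *flat* if it is affine on a neighbourhood of $0$. It is *curved* if, for some $c_1,c_2>0$, its subgradients at $t$ equal $-c_1+c_2t+o(t)$ as $t\to0$.

**Example 1.** The hinge loss $(1-t)_+$ is flat, and it stays flat if its corner is rounded away from the origin. The loss of distance-weighted discrimination (Marron et al., 2007) is flat. The logistic loss is curved.

For $s>0$, the Moreau envelope of $\phi$ is
$$
\phi_s(t)=\min_{e\in\mathbb R}\{\phi(t+e)+se^2\}.\tag{1}
$$
It is convex, nonnegative and 1-Lipschitz, and $\phi-1/(4s)\le\phi_s\le\phi$. The minimizer in (1) satisfies $|e|\le1/(2s)$.

**Lemma 1.** *Under Assumption 1, $\phi_s$ is curved for some $s>0$.*

For the hinge loss we always take $s=1/8$. Then $\phi_s(t)=(1-t)^2/8$ on $[-3,1]$.

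### 2.1 A family of classification problems

Let $k\le d$ be a positive multiple of 4, and let $R\ge0$ be an integer. For a set $S$ of $k$ coordinates, put
$$
z_S(x)=\frac12\sum_{j\in S}x_j\in\mathbb Z,\qquad \chi_S(x)=\prod_{j\in S}x_j=(-1)^{z_S(x)},
$$
and
$$
W_S=2\prod_{j=-R}^{R}(z_S-2j)^2-\frac12 .\tag{2}
$$
This polynomial has degree at most $q=4R+2$. Write $A=1+\max W_S$. Given $\delta\in(0,1]$ and $0<a\le\delta/(8A)$, let $P_S$ be the distribution with
$$
\mathbb E[Y\mid X=x]=g_S(x):=aW_S(x)-(1-\delta)\chi_S(x).\tag{3}
$$
Both labels have conditional probability at least $\delta/4$ at every point, and $|\mathbb EY|\le\delta/8$.

Where the product in (2) vanishes, $W_S=-1/2$ and $\chi_S=1$. Elsewhere the product is a positive integer, so $W_S\ge3/2$. Therefore
$$
\tfrac12\le|W_S|\le A,\qquad \tfrac12\le W_S+\chi_S\le A.\tag{4}
$$

We use two cases.

- If $\delta=1$ and $R=0$, then $g_S$ is a quadratic polynomial, negative only where $z_S=0$.
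- If $\delta$ is small, $Y$ is a slightly noisy copy of $-\chi_S$. When $R$ is a large multiple of $\sqrt k$, the sign of $W_S$ equals $-\chi_S$ on most of the cube. This way of approximating a parity goes back to Aspnes et al. (1994).

### 2.2 Notation

We write $K_x=K(x,\cdot)$, and $\|\cdot\|_K$ for the norm of the Hilbert space $\mathcal H_K$ of a kernel $K$. The symbols $C$, $O(\cdot)$ and $\lesssim$ hide constants that depend only on $\phi$ and $s$, unless stated otherwise.

## 3 Empirical risk minimization with the Gaussian kernel

Let $K(x,x')=\exp(-\|x-x'\|^2/(2\sigma^2))$. The *exact machine* returns $\hat f=f+b$, where $(f,b)$ solves
$$
\min_{f\in\mathcal H_K,\ b\in\mathbb R}\ \widehat L_\phi(f+b)+\lambda\|f\|_K^2.\tag{5}
$$

### 3.1 Computational aspects

The *Nyström machine* restricts $f$ in (5) to $\mathcal B_m=\operatorname{span}\{K_{X_1},\dots,K_{X_m}\}$. Since the data are i.i.d., this amounts to sampling the centres uniformly. It uses $nm$ kernel evaluations in place of $n^2$.

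Let $\Delta_i\in[0,1]$ be the squared distance from $K_{X_i}$ to $\mathcal B_m$. These numbers form the diagonal of the difference between the Gram matrix and its Nyström approximation. The *corrected machine* puts them back. It solves
$$
\min_{f\in\mathcal B_m,\ b\in\mathbb R}\ \frac1n\sum_{i=1}^n\min_{v\in\mathbb R}\Big\{\phi\big(Y_i(f(X_i)+b)+\sqrt{\Delta_i}\,v\big)+\lambda nv^2\Big\}+\lambda\|f\|_K^2\tag{6}
$$
and returns $f+b$. This is the correction introduced by Snelson and Ghahramani (2006) for Gaussian processes. The $\Delta_i$ are read off the Nyström embedding in $O(nm)$ operations, and (6) is still a convex problem in $m+1$ variables.

If all labels coincide, an optimal offset may not exist, and we set $\hat f=0$.

### 3.2 Statistical analysis

All three machines use the parameters
$$
\sigma^2=\frac{4d}{\log n},\qquad\lambda=\frac sn,\qquad m=\lceil\sqrt n\,\rceil.\tag{7}
$$
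Define the *effective loss* $\psi$ to be $\phi_s$ for the exact and corrected machines, and $\phi$ for the Nyström machine.

**Theorem 2.** *Under Assumption 1, let $Y$ have any conditional law for which both labels have overall probability at least $1/4$. Let $d$ be large enough, $q\ge1$ and $d^{8q}\le n\le\exp(d^{1/7})$. Let $\hat f$ be one of the three machines, with parameters (7). There is a sample-dependent polynomial $F$ of degree at most $J=\lceil12\log n/\log d\rceil$ such that*
$$
\mathbb P\big(|\hat f(X)-F(X)|>C/n\big)\le1/n
$$
*and, for every polynomial $p$ of degree at most $q$ with $|p|\le1$ on the cube,*
$$
\mathbb E\,L_\psi(F)\le L_\psi(p)+Cn^{-1/16}.
$$

Thus each machine is essentially a polynomial fitted with its effective loss. If that loss is curved, the fit recovers the sign of the low-degree part of $g_S$.

**Corollary 3.** *In Theorem 2, let the distribution be $P_S$, with $q=4R+2$ and either $\delta=1$ or $J<k$. Let $\psi$ be curved, and put $\rho=ac_1/c_2$. Suppose that $A\rho\le1$, and that for some $\varepsilon_1\in[0,1/16]$ all subgradients of $\psi$ at $|t|\le2A\rho$ are within $\varepsilon_1c_2\rho$ of $-c_1+c_2t$. Then*
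$$
\mathbb P\big(\operatorname{sign}\hat f(X)\ne\operatorname{sign}W_S(X)\big)\le32\varepsilon_1^2+Ca^{-2}n^{-1/16}.
$$

For given $A$ and $\varepsilon_1>0$, the hypotheses on $\rho$ hold once $a$ is small enough. For the exact and corrected SVM they always hold, with $c_1=c_2=1/4$ and $\varepsilon_1=0$.

## 4 ERM on label-free subspaces

We now allow any kernel, or any other source of features.

**Definition 2.** Let $\xi$ be a random seed, independent of the sample and of $S$. Choose indices $i_1,\dots,i_m$ as any function of $(\xi,X_1,\dots,X_n)$. A *label-free subspace of size $m$* is a linear space $V$ of functions on the cube that is determined by $(\xi,X_{i_1},\dots,X_{i_m})$, contains the constants, and has dimension at most $m$.

**Example 2.** After adding the constants, the definition covers:

- Nyström spaces for any kernel, with centres chosen uniformly, by leverage scores, or by pivoted Cholesky;
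- random features;
- any representation computed from an independent unlabelled sample.

A sum of $G$ such spaces has size $Gm$. So the kernel or its bandwidth may also be selected from a grid using the labels.

Let $\phi$ be flat, and let $[-t_0,t_0]$ be the largest symmetric interval on which it is affine. A *low-rank machine of size $m$* is any rule that returns an element $\hat f$ of a label-free subspace of size $m$ with $\widehat L_\phi(\hat f)\le\widehat L_\phi(t_0)$. This includes empirical risk minimization (ERM) with any nonnegative penalty that vanishes on constants, however the penalty is tuned.

Rescaling the argument and the value of $\phi$, we may *normalize* it so that $t_0=1$ and
$$
\phi(t)=\phi(0)-t+D(t),\qquad D\ge0,\qquad D=0\ \text{on }[-1,1].\tag{8}
$$
For some sign $y_0$ we have $D(y_0t)>0$ for all $t>1$. By convexity, for each $\varepsilon>0$ there is $\mu\in(0,1]$ with
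$$
D(y_0t)\ge\mu\,(t-1-\varepsilon)_+\qquad\text{for all }t.\tag{9}
$$
The hinge loss is already normalized, and satisfies (9) with $y_0=\mu=1$ and $\varepsilon=0$.

**Theorem 4.** *Let $\phi\ge0$ be convex and satisfy (8) and (9), and let $a\le\mu\delta/(8A)$. Draw $S$ uniformly among the sets of $k$ coordinates, and draw the sample from $P_S$. Suppose that an integer $r\ge2$ and a number $\theta\in(0,1/4]$ satisfy*
$$
\frac{8r^2m}{\theta^4}\le\min\Big\{n^{1-1/r},\ \binom dk^{1/(4r)}\Big\}.\tag{10}
$$
*If $\hat f$ lies in a label-free subspace of size $m$ and $\widehat L_\phi(\hat f)\le\widehat L_\phi(1)+\theta$, then, with an absolute constant $C$,*
$$
\mathbb P(\hat f(X)\le0)\le\mathbb E\min\{(1-\hat f(X))_+,1\}\le C\Big(\frac{\phi(-1)\,\theta}{a\delta}+\frac{\varepsilon A}{\delta^2}\Big).\tag{11}
$$

To see why the constant appears, take the hinge loss and a function $f$ with values in $[-1,1]$ that is orthogonal to $\chi_S$. Then
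$$
L_\phi(f)=1-\mathbb E[g_Sf]=1-a\,\mathbb E[(W_S+\chi_S)f].
$$
By (4), this is smallest at $f=1$. The parity hides the negative region of $g_S$.

In the theorem, the functions are unbounded, the space depends on the inputs, and $m$ is nearly as large as $n$. The proof handles this by constructing a dual vector on the sample. It controls that vector after a reweighting that spreads the subspace over the sample points.

## 5 From surrogates to classification error

### 5.1 General convex losses

**Theorem 5.** *Under Assumption 1, fix $\delta\in(0,1/4)$, $\gamma\in(0,1)$ and $T\ge1$. There are $k,R,a,s$ such that the following hold for all large $d$, with $q=4R+2$ and $n_0=d^{8q}$.*

*(a) For every $S$ and $n_0\le n\le n_0^T$, the exact and corrected machines with parameters (7) satisfy $\mathbb E\,L_{0-1}(\hat f)\le\delta$.*

*(b) If $\phi$ is curved, so does the Nyström machine.*

*(c) If $\phi$ is flat, then for every $n\ge d$, every low-rank machine of size $m\le\min\{n^{1-\gamma},n_0^T\}$ satisfies*
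$$
\mathbb E\,L_{0-1}(\hat f)\ge\tfrac12-\delta
$$
*on average over $S$.*

A method that treats the coordinates symmetrically fails in (c) for every $S$. Since $T$ is arbitrary, no fixed power of the sample size of the exact machine suffices for its low-rank approximations.

**Table 1.** Expected error in Theorem 5, for $n_0\le n\le n_0^T$ and $\gamma<1/2$.

| Machine | Dimension | Flat loss | Curved loss |
|---|---|---|---|
| Exact | $n$ | $\le\delta$ | $\le\delta$ |
| Nyström | $\sqrt n$ | $\ge1/2-\delta$ | $\le\delta$ |
| Any low-rank machine | $\le n^{1-\gamma}$ | $\ge1/2-\delta$ | not applicable |
| Corrected Nyström | $\sqrt n$ | $\le\delta$ | $\le\delta$ |

**Remark 1.** Take the hinge loss, $T=2$, $\gamma<1/2$ and $n=n_0^2$, and draw $n_0$ centres uniformly. An exact SVM trained on the centres alone has error at most $\delta$. A Nyström SVM with the same centres, trained on all $n$ points, has error at least $1/2-\delta$ for every $\sigma$ and $\lambda$. Here it is far better to discard the remaining data than to use them.

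### 5.2 Hinge loss

Now take $\delta=1$, $R=0$ and $a=1/(8k^2)$, so that
$$
g_S(x)=\frac{\big(\sum_{j\in S}x_j\big)^2-1}{16k^2}.
$$
Write $\mathcal E(f)=L_{0-1}(f)-\inf L_{0-1}$ for the excess error. The constant classifier has
$$
\mathcal E(1)=\frac a2\,\mathbb P(z_S=0)\asymp k^{-5/2}.
$$

**Theorem 6.** *Use the hinge loss and fix $\gamma\in(0,1)$. Let $k\to\infty$, with $k\le d/2$ and $n\ge d^{16}+k^{112/\gamma}$.*

*(a) If $n\le\exp(d^{1/7})$, the exact and corrected machines with parameters (7) satisfy $\mathbb E\,\mathcal E(\hat f)=o(\mathcal E(1))$ for every $S$.*

*(b) Every low-rank machine of size $m\le\min\{n^{1-\gamma},2^{\gamma k/16}\}$ satisfies*
$$
\mathbb E\,\mathcal E(\hat f)\ge(1-o(1))\,\mathcal E(1)
$$
*on average over $S$.*

With $k=d/2$, the exact SVM learns a quadratic model from polynomially many samples. With that many samples or more, a low-rank SVM of size at most $n^{1-\gamma}$ needs dimension $2^{\Omega(d)}$ to improve on the constant classifier by a fixed factor. This has the best possible form, since all functions on the cube span a space of dimension $2^d$.

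**Remark 2.** The failure can extend to almost full rank. Take $k=4\lceil\log^3d\rceil$, $n$ polynomial in $d$, and $r=\lceil\log n\rceil$. The proof of (b) then applies to every $m\le n/(\log d)^{39}$.

### 5.3 Discussion of the results

The estimator of Della Vecchia et al. has no offset, and some solvers use the labels to select centres. At the parameters for which the exact machine succeeds, neither change helps.

**Proposition 7.** *The constants in Theorem 5 can be chosen so that the following also hold for $n_0\le n\le n_0^T$ and every $S$. Part (a) remains true without the offset. If $\phi$ is flat and $\sigma,\lambda$ are as in (7), the Nyström machine on any nonempty set of at most $\lceil\sqrt n\,\rceil$ sample points has expected error at least $1/2-\delta$. This holds with or without the offset, even if the set is chosen using the labels.*

**Comparison with surrogate bounds.** These results do not contradict the known guarantees. For the hinge loss in Theorem 5, the exact machine is close to $0$ and the low-rank machine is close to $1$. After clipping, both have hinge risk close to $1$. The approximation error is large, so calibration inequalities say nothing about either machine.

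**Comparison with earlier lower bounds.** Cesa-Bianchi et al. (2015) and Fernández et al. (2019) bound the number of kernel evaluations, and the former also the rank, needed to solve the training problem accurately. Kamath et al. (2020) and Daniely and Malach (2020) use orthogonality to show that small fixed spaces cannot approximate certain targets. We use the orthogonality of parities in the same way. In our problems, however, a small label-free space does contain a good classifier: the polynomials of degree $q$ contain $W_S$.

Convex surrogates are known to be able to select poor classifiers (Long and Servedio, 2010), and Rifkin et al. (1999) characterized when a linear SVM is constant. The bounds of Daniely et al. (2014) on learning halfspaces hold for both kernel and finite-dimensional methods, so they do not separate the two. To our knowledge, no earlier result separates the exact SVM from all label-free low-rank SVMs in classification error.

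**Scope.** The constructions are worst-case and high-dimensional, and the exponents are not optimized. Losses that are neither flat nor curved are not covered by Theorem 5(b) or (c). Some restriction on the use of labels is necessary, since the span of $1$ and $\chi_S$ solves the problem in Theorem 5.

## Appendix A. Proofs of Sections 2 and 3

### Proof of Lemma 1

Parametrize the graph of $\partial\phi$ as $(x(w),y(w))$, with $x(w)+y(w)=w\in\mathbb R$. Both coordinates are nondecreasing and 1-Lipschitz. Since $\phi$ is bounded below, $\sup y\ge0$. By absolute continuity, there is a point of differentiability $w$ with $\phi'(0)<y(w)<0$ and $y'(w)>0$. Since $\partial\phi(0)=\{\phi'(0)\}$, we have $x(w)>0$.

Put $s=-y(w)/(2x(w))$. By the optimality condition in (1), the graph of $\phi_s'$ is the curve $(x+y/(2s),\,y)$. Its first coordinate is strictly increasing, vanishes at $w$, and has positive derivative there. Hence $\phi_s'(0)=y(w)<0$, and $\phi_s'$ has a positive derivative at $0$. ∎

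### Proof of Theorem 2

**Step 1: splitting the kernel.** Put $\Lambda=d/\sigma^2=(\log n)/4$ and $t=\langle x,x'\rangle/d$. Then $K=e^{-\Lambda}e^{\Lambda t}=K_0+K_1$, where
$$
K_0=e^{-\Lambda}\sum_{j\le J}\frac{(\Lambda t)^j}{j!}.
$$
Both $K_0$ and $K_1$ are positive semidefinite. Since $J\le13\log n/\log d$, for large $d$ we have
$$
\kappa^2:=K_0(x,x)\le e^{-\Lambda}\,10^J\,e^{\Lambda/10}\le n^{-1/5}.
$$

Each power $t^j$ is a nonnegative combination of the products $\chi_B(x)\chi_B(x')$, with coefficient $j!/d^j$ when $|B|=j$. So the coefficient of $K_0$ at a set with $|B|\le q$ is at least $e^{-\Lambda}d^{-q}$. Therefore
$$
\|p\|_K^2\le\|p\|_{K_0}^2\le n^{1/4}d^q\le n^{3/8}.\tag{12}
$$

Let $\mathcal G$ be the event that $|\langle X_i,X_j\rangle|\le\sqrt{8d\log n}$ for all $i\ne j$, and that each label occurs at least $n/5+m$ times. By Hoeffding's inequality, with probability at least $1-1/n$, the event $\mathcal G$ holds and the test point satisfies the same inner-product bound with every $X_i$. For any such pair, $\Lambda|t|\le d^{-1/4}$, and so
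$$
|K_1(x,x')|\le d^{-J/4}\le n^{-3}.
$$
On $\mathcal G$, the Gram matrix of $K_1$ is thus within $n^{-2}$ of $(1-\kappa^2)\,\mathrm{Id}$ in operator norm. In particular, the Gram matrix of $K$ has least eigenvalue at least $1-\kappa^2-n^{-2}\ge1/2$.

**Step 2: the polynomial.** Work on $\mathcal G$. Each machine has $f=\sum_i\alpha_iK_{X_i}$. Its optimal value, denoted $\mathrm{OPT}$, is at most $\phi(0)$. Hence $\|f\|_K^2\lesssim n$, which gives $\|\alpha\|_2^2\lesssim n$ and $\|\alpha\|_1\lesssim n$.

Put $f_0=\sum_i\alpha_iK_0(X_i,\cdot)$ and $F=f_0+b$. Then $\|f_0\|_{K_0}\le\|f\|_K\lesssim\sqrt n$, and
$$
\hat f(X_i)=F(X_i)+(1-\kappa^2)\alpha_i+O(n^{-2}).\tag{13}
$$
At a test point satisfying the inner-product bounds, $\hat f(X)=F(X)+O(n^{-2})$. Off $\mathcal G$, set $F=0$. This proves the first assertion.

**Step 3: a lower bound on OPT.** Let $I=\{1,\dots,n\}$ for the exact machine, and $I=\{m+1,\dots,n\}$ otherwise. Write $\widehat L_I(f)=n^{-1}\sum_{i\in I}\psi(Y_if(X_i))$. We claim that
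$$
\mathrm{OPT}\ge\widehat L_I(F)-O(n^{-2}).\tag{14}
$$
For the exact machine, Step 1 gives
$$
\lambda\|f\|_K^2\ge\frac sn\sum_i\big((1-\kappa^2)\alpha_i\big)^2-O(n^{-2}),
$$
and (14) follows from (13) and (1). For the other two machines, $\alpha_i=0$ on $I$, and we discard the nonnegative terms of the centres. In (6), each remaining loss is at least $\phi_s$ because $\Delta_i\le1$. This proves (14).

Both labels occur at least $n/5$ times in $I$, and $\psi(t)\ge\phi'(0)t-1/(4s)$. Thus (14) and $\mathrm{OPT}\le\phi(0)$ imply
$$
|b|\le\sup|f_0|+C\lesssim1+\kappa\sqrt n.
$$
By this and (12), both $F$ and $p$ belong to the deterministic class
$$
\mathcal F=\{f_0+b:\ \|f_0\|_{K_0}\le C\sqrt n,\ |b|\le C(1+\kappa\sqrt n)\}.
$$

**Step 4: an upper bound on OPT.** For the exact machine, let $e_i$ be the minimizer in (1) at $Y_ip(X_i)$. Consider
$$
p+\sum_i\frac{Y_ie_i}{1-\kappa^2}\,K_1(X_i,\cdot).
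$$
Its margin at $X_i$ is $Y_ip(X_i)+e_i+O(n^{-2})$. By Fact 1 in Appendix D, its squared norm is at most $\|p\|_{K_0}^2+(1-\kappa^2)^{-1}\sum_ie_i^2+O(1/n)$. Hence
$$
\mathrm{OPT}\le\widehat L_I(p)+O(n^{-1/5}).
$$

For the other machines, let $p_j$ be the projection of $p$ onto $\mathcal B_j$ in $\mathcal H_K$, with $p_0=0$. Since $K(x,x)=1$,
$$
\|p-p_j\|_K^2-\|p-p_{j+1}\|_K^2\ge(p-p_j)(X_{j+1})^2.
$$
Sum over $j<m$ and take expectations. For some deterministic $j<m$, this gives
$$
\mathbb E\,(p-p_j)(X)^2\le\|p\|_K^2/m\le n^{-1/8}.
$$
The function $p-p_j$ vanishes at $X_1,\dots,X_j$ and is independent of the later inputs. So $\eta=n^{-1}\sum_i|(p-p_j)(X_i)|$ satisfies $\mathbb E\eta\le n^{-1/16}$.

At $p$, the centres contribute $O(m/n)$ to the objective. For $i\in I$, the eigenvalue bound of Step 1 gives $\Delta_i\ge1-O(n^{-1/5})$, so the loss in (6) is at most $\phi_s+O(n^{-1/5})$. All the losses are 1-Lipschitz. Using $p_j$ as a competitor, we obtain
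$$
\mathrm{OPT}\le\widehat L_I(p)+\eta+O(n^{-1/5}).
$$

**Step 5: conclusion.** By Fact 2,
$$
\mathbb E\sup_{f\in\mathcal F}\Big|\widehat L_I(f)-\frac{|I|}nL_\psi(f)\Big|\lesssim\kappa+n^{-1/2}\lesssim n^{-1/10}.
$$
Combine this with Steps 3 and 4 and with $|I|\ge n/2$. The complement of $\mathcal G$ contributes $O(1/n)$. ∎

### Proof of Corollary 3

Apply Theorem 2 with $p=\rho W_S$. For fixed $x$, consider the convex function
$$
H_x(t)=\mathbb E[\psi(Yt)\mid X=x]-c_1(1-\delta)\chi_S(x)\,t.
$$
By (3), its subgradients at $|t|\le2A\rho$ are within $\varepsilon_1c_2\rho$ of $c_2(t-p(x))$. For $v=|t-p(x)|\le\rho/4$, integration gives
$$
H_x(t)-H_x(p(x))\ge c_2v^2/2-\varepsilon_1c_2\rho v .
$$
The right side is always at least $-c_2\varepsilon_1^2\rho^2/2$, and at $v=\rho/4$ it is at least $c_2\rho^2/64$. By convexity, the left side is at least $c_2\rho^2/64$ for all $v\ge\rho/4$.

Next, $(1-\delta)\mathbb E_X[\chi_S(F-p)]=0$, since either $\delta=1$ or $F-p$ has degree less than $k$. Therefore
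$$
\frac{c_2\rho^2}{64}\,\mathbb P\big(|F-p|(X)\ge\rho/4\big)\le\frac{c_2\varepsilon_1^2\rho^2}2+Cn^{-1/16}.
$$
By (4), $|p|\ge\rho/2$. So $\hat f$ and $p$ have the same sign wherever $|F-p|<\rho/4$ and $|\hat f-F|\le\rho/4$. By Theorem 2, the last condition fails with probability at most $1/n$, unless $a\lesssim1/n$. In that case the claim is trivial. ∎

## Appendix B. Proofs of Section 4

Put $B=\phi(-1)$, so that $B\ge2$. Define
$$
\tau_S(x)=\frac{a\,(W_S(x)+\chi_S(x))}{P_S(Y=y_0\mid X=x)},\qquad U=Y-\mathbf 1\{Y=y_0\}\,\tau_S(X).
$$
By (4) and the assumption on $a$,
$$
a/2\le\tau_S\le4aA/\delta\le\mu/2 .
$$
Thus $|U|\le2$, and by (3),
$$
\mathbb E[U\mid S,X]=-(1-\delta+a)\,\chi_S(X).\tag{15}
$$
The first lemma shows that $U$ acts as a dual variable for the constant predictor.

**Lemma 8.** *For $h\in\mathbb R$, put*
$$
\Gamma(h)=\phi(Y(1-h))-\phi(Y)-\frac a4\,\mathbf 1\{Y=y_0\}\min\{h_+,1\}.
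$$
*Then $\Gamma(h)\ge-2B$. Moreover, for $\theta\in[0,1/4]$,*
$$
\Gamma(h)\ge(1-\theta)Uh+\theta|h|-\zeta,\qquad\text{where }\ \zeta=2B\theta+4\varepsilon aA/\delta .
$$

*Proof.* By (8), the quantity $G=\phi(Y(1-h))-\phi(Y)$ equals $Yh+D(Y(1-h))$. Also $G\ge-B$, which gives the first claim. Checking the two signs of $Yh$ separately,
$$
G\ge\max\{Yh,-B\}\ge(1-2\theta)Yh+2\theta|h|-4B\theta .
$$
Averaging this with the identity for $G$ gives
$$
G\ge(1-\theta)Uh+\theta|h|-2B\theta+\mathbf 1\{Y=y_0\}\Big[(1-\theta)\tau_Sh+\tfrac12D(y_0(1-h))\Big].
$$
If $h\ge0$, the bracket is at least $ah/4$. If $h<0$, then by (9) and $\tau_S\le\mu/2$ it is at least
$$
-\tau_S|h|+\tau_S(|h|-\varepsilon)\ge-4\varepsilon aA/\delta .\qquad∎
$$

The next lemma is a capped version of the change of density of Lewis (1978). Controlling an $\ell_1$ supremum through the associated projection follows Cohen and Peng (2015). Capping by down-weighting a few points follows Cohen et al. (2015).

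**Lemma 9.** *Let $\mathsf M$ be an $N\times m$ matrix in which any $m$ rows are linearly independent, and let $\nu>0$ satisfy $(N-m)\nu>m$. There are weights $\omega_i\in(0,1]$, at most $m/\nu$ of which differ from 1, and vectors $v^{1},\dots,v^{N}\in\mathbb R^N$ with $\|v^j\|_2^2\le\nu$, such that*
$$
\sum_iu_i\,\omega_ih_i=\sum_j\omega_jh_j\,\langle v^j,u\rangle
$$
*for all $u\in\mathbb R^N$ and all $h$ in the range of $\mathsf M$.*

*Proof.* Let $\mathsf m_i$ be the rows of $\mathsf M$. Define $\Theta(t)=t$ for $t\le\nu$, and $\Theta(t)=\nu+\nu\log(t/\nu)$ for $t>\nu$. Maximize
$$
\log|\det Q|-\sum_i\Theta(\|Q\mathsf m_i\|)
$$
over invertible $m\times m$ matrices $Q$.

We first check that a maximizer exists. By compactness, there is $c>0$ such that, for each unit vector, at most $m-1$ rows have inner product with it of absolute value less than $c$. If $Q$ has singular values $s_1\ge\dots\ge s_m$, the objective is therefore at most
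$$
m\log s_1-(N-m)\Theta(cs_1)+\log(s_m/s_1).
$$
The sum of the first two terms tends to $-\infty$ as $s_1\to0$ and as $s_1\to\infty$. So the superlevel sets are compact sets of invertible matrices.

At a maximizer, put
$$
t_i=\|Q\mathsf m_i\|,\qquad e_i=Q\mathsf m_i/t_i,\qquad w_i=\min\{t_i,\nu\},\qquad\omega_i=w_i/t_i .
$$
Stationarity gives $\sum_iw_ie_ie_i^\top=\mathrm{Id}$. Taking traces gives $\sum_iw_i=m$, so at most $m/\nu$ indices have $\omega_i<1$.

Any $h$ in the range has the form $h_i=\langle z,Q\mathsf m_i\rangle$. Then $\omega_ih_i=w_i\langle z,e_i\rangle$ and $z=\sum_j\omega_jh_je_j$. The identity follows with $v^j_i=w_i\langle e_i,e_j\rangle$. Finally,
$$
\|v^j\|_2^2\le\nu\sum_iw_i\langle e_i,e_j\rangle^2=\nu.\qquad∎
$$

The third lemma shows that, given the inputs, the variables $U_i$ behave like independent centred noise.

**Lemma 10.** *Consider $N$ sample points. There is a function $Z\ge0$ of their inputs, with $\mathbb EZ^2\le N^{2r}/\binom dk$, such that for all $v\in\mathbb R^N$,*
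$$
\mathbb E\Big[\Big(\sum_iv_iU_i\Big)^{2r}\,\Big|\,X_1,\dots,X_N\Big]\le4^r(r^{2r}+Z)\,\|v\|_2^{2r}.
$$

*Proof.* For a tuple $\mathbf i\in\{1,\dots,N\}^{2r}$, put
$$
T_{\mathbf i}=\mathbb E\Big[\prod_{l=1}^{2r}(U_{i_l}/2)\,\Big|\,X_1,\dots,X_N\Big]\in[-1,1].
$$
The moment in question is $4^r\sum_{\mathbf i}T_{\mathbf i}\prod_lv_{i_l}$.

Suppose that some index $i$ occurs exactly once in $\mathbf i$. The set $S$ is independent of the inputs, and the labels are independent given $S$ and the inputs. By (15),
$$
T_{\mathbf i}=\binom dk^{-1}\sum_S\beta_S\,\chi_S(X_i),
$$
where the coefficients $\beta_S\in[-1,1]$ depend only on the other inputs. Parities are orthonormal, so $\mathbb ET_{\mathbf i}^2\le1/\binom dk$. Let $Z^2$ be the sum of $T_{\mathbf i}^2$ over all such tuples. By Cauchy–Schwarz, these tuples contribute at most $Z\|v\|_2^{2r}$ to the sum.

Every other tuple partitions the $2r$ positions into at most $r$ classes, each of size at least two. There are at most $r^{2r}$ such partitions. Each contributes at most $\|v\|_2^{2r}$, because $\sum_i|v_i|^l\le\|v\|_2^l$ for $l\ge2$. ∎

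### Proof of Theorem 4

**Step 1: blocks.** Let $\bar m=8r^2m/\theta^4$ and $N_0=\lceil(\bar m/2)^{r/(r-1)}\rceil$. By (10), $N_0\le n$. Split the sample into blocks with sizes in $[N_0,2N_0)$. Since $2N_0\le\bar m^2$, each block size $N$ satisfies
$$
\frac{4r^2m}{\theta^4}\le N^{1-1/r},\qquad N^{2r}\le\binom dk.\tag{16}
$$

**Step 2: one block.** Condition on $\xi$ and on all the inputs. This fixes $V$, and $S$ remains uniform. On a block of size $N$, the value vectors of the functions in $V$ form the range of an $N\times m$ matrix $\mathsf M$. Let $\Gamma_i$ be the function of Lemma 8 at the $i$-th point, and put
$$
\Psi(\mathsf M)=\sup_{h\in\operatorname{range}\mathsf M}\Big(-\frac1N\sum_i\Gamma_i(h_i)\Big)\in[0,2B].
$$

First suppose that any $m$ rows of $\mathsf M$ are independent. Apply Lemma 9 with $\nu=m/(\theta N)$, which is allowed because $N\ge2m$. The weights and the vectors $v^j$ depend neither on $S$ nor on the labels. Let $\mathcal A$ be the event that $|\sum_iv^j_iU_i|\le\theta$ for all $j$. On $\mathcal A$, every $h$ in the range satisfies
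$$
\Big|\sum_iU_i\,\omega_ih_i\Big|\le\theta\sum_i\omega_i|h_i| .
$$
Lemma 8 then gives
$$
\sum_i\Gamma_i(h_i)\ge\sum_i\omega_i\Gamma_i(h_i)-2B\sum_i(1-\omega_i)\ge-\zeta N-2B\theta N .
$$
We bound the probability that $\mathcal A$ fails by Lemma 10, Markov's inequality and a union bound. This yields
$$
\mathbb E[\Psi(\mathsf M)\mid\xi,X_1,\dots,X_n]\le\zeta+2B\theta+2BN(r^{2r}+Z)\Big(\frac{4m}{\theta^3N}\Big)^r.\tag{17}
$$

The right side of (17) does not involve $\mathsf M$. The left side is a finite average of suprema of continuous functions of $\mathsf M$, so it is lower semicontinuous. Matrices in which any $m$ rows are independent are dense. Hence (17) holds for every $\mathsf M$.

By (16), $\mathbb EZ\le1$ and $4r^2m/(\theta^3N)\le\theta N^{-1/r}$. The last term of (17) thus has expectation at most $4B\theta^r\le2B\theta$. So $\mathbb E\Psi\le\zeta+4B\theta$.

**Step 3: the training sample.** Since $V$ contains the constants, $\hat h=1-\hat f$ lies in $V$. Average the bound of Step 2 over the blocks, with weights $N/n$. Using $\widehat L_\phi(\hat f)\le\widehat L_\phi(1)+\theta$, we get
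$$
\frac a4\,\mathbb E\Big[\frac1n\sum_i\mathbf 1\{Y_i=y_0\}\min\{\hat h(X_i)_+,1\}\Big]\le7B\theta+\frac{4\varepsilon aA}\delta .\tag{18}
$$

**Step 4: a new point.** Fix $S$, $\xi$ and a tuple $(i_1,\dots,i_m)$, and condition on the corresponding inputs. They determine a space $V$, and the remaining sample points are independent of it. The sets
$$
\{(x,y):\ y=y_0,\ h(x)>0\},\qquad h\in V,
$$
have VC dimension at most $m$. Apply Fact 3 to the remaining points, and take a union bound over the $n^m$ tuples. Restoring the omitted points changes each frequency by at most $m/n$.

The expected largest difference between frequency and probability, over all tuples and all these sets, is therefore at most $C\sqrt{m\log n/n}$. By (10) and $\log n\le rn^{1/r}$, this is at most $C\theta^2$.

Now $\min\{\hat h_+,1\}=\int_0^1\mathbf 1\{\hat h-t>0\}\,dt$, and $\hat h-t\in V$. Also $P_S(Y=y_0\mid X)\ge\delta/4$. With (18), this gives
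$$
\frac\delta4\,\mathbb E\min\{\hat h(X)_+,1\}\le\frac{28B\theta}a+\frac{16\varepsilon A}\delta+C\theta^2,
$$
which proves (11). ∎

## Appendix C. Proofs of Section 5

### Proof of Theorem 5

**Choice of constants.** Take $s$ from Lemma 1, and put
$$
r=\lceil2/\gamma\rceil,\qquad R=\big\lceil\sqrt{k\log(20/\delta)}\,\big\rceil .
$$
Since $q=O(\sqrt k)$ for fixed $\delta$, we can fix a multiple $k$ of 4 with $k>100\,rqT$. This fixes $A$, and ensures $J<k$ whenever $n\le n_0^T$.

Choose $\varepsilon_1\in(0,1/16]$ with $32\varepsilon_1^2\le\delta/10$. If $\phi$ is flat, choose $\varepsilon$ so that the second term of (11) contributes at most $\delta/4$, and take $\mu$ from (9). Finally, take $a$ small enough for Theorem 4, if $\phi$ is flat, and for Corollary 3 with each curved loss among $\phi_s$ and $\phi$.

**Parts (a) and (b).** Since $q<k$, we have $\mathbb E[g_S\chi_S]=-(1-\delta)$. So the classifier $-\chi_S$ has error $\delta/2$. It agrees with $\operatorname{sign}W_S$ whenever $|z_S|\le2R$. By Hoeffding's inequality,
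$$
\mathbb P(|z_S|>2R)\le2e^{-8R^2/k}\le\delta/10 .
$$
Corollary 3 now gives $\mathbb E\,L_{0-1}(\hat f)\le\delta/2+\delta/10+\delta/10+o(1)$ as $d\to\infty$.

**Part (c).** Fix $\theta$ so that the first term of (11) contributes at most $\delta/4$. We have $1-1/r>1-\gamma$ and $k/(4r)>8qT$, so (10) holds for all large $d$. Apply Theorem 4 to the normalized loss. Then
$$
\mathbb E\,L_{0-1}(\hat f)\ge\mathbb P(Y=-1)-\mathbb P(\hat f(X)\le0)\ge\frac12-\frac\delta{16}-\frac\delta2 .\qquad∎
$$

### Proof of Theorem 6

Here $q=2$ and $A=(k^2+1)/2$, so $a\le1/(8A)$. The Bayes classifier is $\operatorname{sign}W_S$.

For (a), Corollary 3 with $\varepsilon_1=0$ gives
$$
\mathbb E\,\mathcal E(\hat f)\lesssim k^4n^{-1/16}\le k^{-3}=o(\mathcal E(1)).
$$

For (b), take $r=\lceil2/\gamma\rceil\le3/\gamma$ and $\theta=k^{-3}$. Since $k\le d/2$, we have $\binom dk\ge2^k$. For large $k$,
$$
8r^2k^{12}\,n^{1-\gamma}\le n^{1-1/r},\qquad 8r^2k^{12}\,2^{\gamma k/16}\le2^{\gamma k/12}\le\binom dk^{1/(4r)} .
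$$
So (10) holds, and Theorem 4 with $\varepsilon=0$ gives $\mathbb P(\hat f(X)\le0)\lesssim1/k$. Since $\mathbb P(z_S=0)\asymp k^{-1/2}$,
$$
\mathbb E\,\mathcal E(\hat f)\ge\frac a2\Big(\mathbb P(z_S=0)-O(1/k)\Big)=(1-o(1))\,\mathcal E(1).\qquad∎
$$

### Proof of Proposition 7

The competitors in the proof of Theorem 2 have no offset. So that proof, and with it Theorem 5(a), is unchanged when $b=0$ is imposed.

For the lower bound, we use the notation of Appendix A and work on $\mathcal G$. Steps 1–3 there apply to any set of at most $\lceil\sqrt n\,\rceil$ centres, with $I$ its complement. Since $\sup|F|\lesssim1+\kappa\sqrt n$, adding the centres back to $\widehat L_I(F)$ costs $O(n^{-1/10})$. Thus
$$
\widehat L_\phi(F)\le\mathrm{OPT}+o(1).
$$

Let $X_j$ be any centre, and consider the competitor $t_0e^\Lambda K_{X_j}$. It equals $t_0+O(d^{-1/4})$ at every other sample point and $t_0n^{1/4}$ at $X_j$. Its penalty is $O(n^{-1/2})$. Hence $\mathrm{OPT}\le\widehat L_\phi(t_0)+o(1)$. Fact 2, applied to the whole sample, gives
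$$
\mathbb E\,L_\phi(F)\le L_\phi(t_0)+o(1).
$$

Now normalize the loss, and put $h=1-F/t_0$. Since $h$ has degree less than $k$, (15) gives $\mathbb E[Uh(X)]=0$ at a new point. Taking expectations in Lemma 8 with $\theta=0$,
$$
\frac{a\delta}{16}\,\mathbb E\min\{h(X)_+,1\}\le\frac{4\varepsilon aA}\delta+o(1).
$$
Since $\hat f(X)-F(X)\to0$ in probability, it follows that
$$
\mathbb P(\hat f(X)\le0)\le128\,\varepsilon A/\delta^2+o(1).
$$
If $\varepsilon$ was chosen small enough, this is at most $\delta/2$ for large $d$. We conclude as in Theorem 5(c). ∎

## Appendix D. Known results

**Fact 1** (Aronszajn, 1950). If $K=K_0+K_1$ and $f_j\in\mathcal H_{K_j}$, then
$$
\|f_0+f_1\|_K^2\le\|f_0\|_{K_0}^2+\|f_1\|_{K_1}^2 .
$$

**Fact 2** (Bartlett and Mendelson, 2002). Let $\psi$ be 1-Lipschitz and $K_0(x,x)\le\kappa^2$. For a sample of size $N$, and with an absolute constant $C$,
$$
\mathbb E\sup_{\|f\|_{K_0}\le B_1,\ |b|\le B_2}\big|\widehat L_\psi(f+b)-L_\psi(f+b)\big|\le C\,\frac{\kappa B_1+B_2}{\sqrt N}.
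$$

**Fact 3** (see Boucheron et al., 2013). For a class of sets of VC dimension at most $m$ and a sample of size $N$, the largest difference between frequency and probability has mean at most $C\sqrt{m/N}$, with $C$ absolute. It exceeds its mean by $t$ with probability at most $e^{-2Nt^2}$. The positivity sets of an $m$-dimensional space of functions have VC dimension at most $m$.
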